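# Two rounds of budget: static versus dynamic control of learning in reciprocal network games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a controller who steers learning by iterated dominance to a given pure Nash equilibrium of a linear network game with a symmetric interaction matrix. Forcing a player costs her worst-case payoff loss, and the cost recurs each time she is forced. Let $P$ be the smallest *per-round* subsidy that selects the equilibrium when offered permanently. For every fair revision schedule known in advance, we construct a temporary policy whose *total* cost is at most $2P$ and which pays each player at most twice. Among policies that force only the target actions, the minimum total cost is exactly $P$ when players revise one at a time, and exactly $2P$ in anti-coordination games with synchronous revision. In these two cases, forcing other actions saves at most another factor of two. When revisions are uniformly random and only target actions are forced, the worst ratio of expected cost to $P$ has order $\log\Delta$ on networks of maximum degree $\Delta$. For unweighted synchronous anti-coordination games with a strict target equilibrium, we also obtain a sharp bound, independent of the population size, on the number of forced moves needed to replace permanently controlled players.

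## I. Introduction

Learning in a network game may stall, or settle on an outcome that a planner does not want. A standard remedy is to control a few players and let their influence spread. Most work on this remedy is static. It asks for the fewest players to hold fixed [1]–[4], or for the cheapest standing incentives [5]–[9]. A cascade takes time, however, and myopic players abandon an action as soon as it stops being attractive. A static intervention must be renewed until the cascade can sustain itself, which can take a number of rounds proportional to the population. The static optimum therefore does not obviously tell the planner what she will have to spend.

Eksin and Paarporn [1] pose both a static and a dynamic control problem for anti-coordination games in which players learn by eliminating dominated actions. Their general comparison of the two problems keeps the static controls on forever. On stars, lines and rings they find much cheaper policies, which release the controlled players after two rounds. This raises the question of whether two rounds' worth of control is enough on every network. The obstacle is that a player who starts a cascade may be needed again at many later times.

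Temporary interventions have been studied in several related models. Morris [10] shows that, on infinite networks of bounded degree, a finite contagious set exists for reversible threshold dynamics whenever one exists for irreversible dynamics. Spencer [11] proves hardness results for seeds that are held and then released. The closest work is that of Soltani, Zehmakan and Hushmandi [12], whose timed target sets charge for each forced move. They give lower bounds, hardness results and an algorithm for trees. Huang et al. [13] study the complexity of minimizing cumulative rewards between two equilibria, and Zhang et al. [14] show that a bounded total budget cannot in general steer no-regret learners. We know of no earlier general upper bound on cumulative cost in terms of static cost that is independent of the length of the cascade.

In this paper we answer the question for linear network games with a symmetric interaction matrix (Section II). We price a forced move at the payment that compensates the player for it (Section III). For anti-coordination games with synchronous revision, we prove that the least total cost of reaching a pure equilibrium by forcing its actions is *exactly twice* the least static cost per round (Theorem 1). This holds for every network, weight matrix and set of payoff constants. The upper bound of twice the static cost also holds for mixed coordination and anti-coordination, under any fair schedule known in advance. The proof converts a static policy into a dynamic one, which may pay entirely different players (Section V).

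We then examine the assumptions (Section VI). Under synchronous or one-at-a-time revision, forcing actions other than the target saves at most a factor of two. Uniformly random revisions cost a logarithmic factor in the degree. Both statements are tight. Without symmetry, the ratio of dynamic to static cost can be linear in the population. Finally we return to counting forced moves, as in [1], and obtain a sharp bound for that measure (Section VII).

## II. Reciprocal network games

Players $i\in N=\{1,\dots,n\}$ choose actions $a_i\in[0,1]$ and receive

$$u_i(a)=a_i\Big(b_i-\sum_{j}g_{ij}a_j\Big),\tag{1}$$

where $b_i,g_{ij}\in\mathbb R$ and $g_{ii}=0$. The game is *reciprocal* if $g_{ij}=g_{ji}$. We assume this everywhere except in Example 3. It is an *anti-coordination game* if $g\ge0$. The network need not be bipartite.

**Example 1.** In [1], the payoff is $a_i(1-c_i\sum_{j\sim i}a_j)$ on a bipartite graph, where $c_i\in\{c_0,c_1\}$ depends on the player's side. Dividing by $c_i$ preserves preferences and gives (1), with $b_i=1/c_i$ and $g$ the adjacency matrix. We measure payments in these normalized units. *Maximum anti-coordination* means that all actions are in $\{0,1\}$ and no two neighbors both play 1.

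Throughout, the *target* is a fixed pure Nash equilibrium $x\in\{0,1\}^n$. We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. For a matrix $w$, we write $w(i,A)=\sum_{j\in A}w_{ij}$.

## III. Learning dynamics and the price of control

### A. Controlled learning

A state is a vector $z\in\{0,1,\epsilon\}^n$, where $\epsilon$ means undecided. Initially everyone is undecided. A *completion* of $z$ is an action profile that agrees with $z$ on the decided players. The worst-case loss of player $i$ from action $\delta\in\{0,1\}$ is

$$\rho_i^\delta(z)=\max_{a\text{ completing }z}\big[u_i(1-\delta,a_{-i})-u_i(\delta,a_{-i})\big].$$

It does not depend on $z_i$, and $\rho_i^0+\rho_i^1\ge0$.

A *schedule* specifies the set $U_t\subseteq N$ of players who revise in round $t\ge1$. It is *fair* if everyone revises infinitely often, and *synchronous* if $U_t=N$ for all $t$. Players outside $U_t$ keep their state. An uncontrolled player in $U_t$ takes action $\delta$ if $\rho_i^\delta(z^{t-1})<0$, and is undecided if neither action qualifies. With the synchronous schedule, this is the learning algorithm of [1].

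The controller may force a revising player to take action $\delta$, at the price $\rho_i^\delta(z^{t-1})^+$. Any larger bonus for that round would make $\delta$ strictly dominant against the completions of $z^{t-1}$. Being forced does not bind the player at her next revision.

### B. Reduction to thresholds

Call a link *supporting* if $g_{ij}(2x_i-1)(2x_j-1)<0$. Let $w_{ij}=|g_{ij}|$ on supporting links and $w_{ij}=0$ otherwise, and put $\bar w_{ij}=|g_{ij}|-w_{ij}$. In an anti-coordination game, a supporting link joins players with different target actions, so $w$ is bipartite.

Let $A$ be the set of players decided on their target action, and let $B$ be the set decided on the other action. Let $m_i\ge0$ be the payoff margin of player $i$ at $x$. Maximizing one coordinate at a time gives

$$\rho_i^{x_i}=-m_i+w(i,N\setminus A)-\bar w(i,B),\qquad \rho_i^{1-x_i}=m_i+\bar w(i,N\setminus A)-w(i,B).\tag{2}$$

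A policy is *direct* if it forces only target actions. If $B=\emptyset$, the second expression in (2) is nonnegative. Hence $B$ remains empty under a direct policy, and $\rho_i^{x_i}$ equals the *deficit*

$$d_i(A)=\theta_i-w(i,A),\qquad\text{where }\theta_i=w(i,N)-m_i .$$

Deficits are nonincreasing in $A$, and $d_i(A)$ does not depend on whether $i\in A$.

We call $(w,\theta)$ a *threshold system* if $w$ is symmetric and nonnegative with zero diagonal, and $d_i(N)\le0$ for all $i$. Every threshold system arises from a game: take $g=-w$, $b=-\theta$ and the all-ones target. If $w$ is bipartite, it also arises from an anti-coordination game: take $g=w$, let $x$ indicate one side, and choose $b$ to match $\theta$.

## IV. Static and dynamic control problems

**Definition 1 (Static cost).** A subsidy vector $p\ge0$ is *feasible* if synchronous learning reaches $x$ when each player $i$ is made to take $x_i$ whenever $\rho_i^{x_i}\le p_i$. The static cost $P$ is the minimum of $\sum_ip_i$ over feasible $p$.

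Equivalently, $P$ is the infimum of the sums of standing bonuses for the target actions that make the game dominance solvable with solution $x$.

**Definition 2 (Dynamic cost).** For a given schedule, $D$ is the infimum, over direct policies that reach $x$ in finite time, of the prices summed over all players and rounds.

Remaining at $x$ is free. If $x$ is a strict equilibrium, it requires no forced moves.

Call a schedule *independent* if no $U_t$ contains both ends of a supporting link. Revision by one player at a time is an example. The *double cover* of $(w,\theta)$ is the threshold system on $N\times\{0,1\}$ in which $(i,s)$ has threshold $\theta_i$ and is joined to $(j,1-s)$ with weight $w_{ij}$.

**Theorem 1.** *Consider a reciprocal game, a pure Nash equilibrium $x$, and a fair schedule known to the controller.*

*(a) We have $P\le D\le2P$. Cost at most $2P$ is achieved by an open-loop policy that pays each player a positive amount at most twice.*

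*(b) If the schedule is independent, then $D=P$.*

*(c) If the schedule is synchronous, then $D$ equals the static cost of the double cover. In particular, every anti-coordination game satisfies*

$$D=2P,$$

*and has an optimal direct policy that finishes within $n$ rounds.*

The next example shows that retiming the static subsidies cannot prove the theorem.

**Example 2.** Join players $1,\dots,m$ in a path with unit weights, and join a hub $h$ to each of them with weight $1/m$. Let $\theta_h=1$, $\theta_1=1/m$, and $\theta_k=1+1/m$ for $k\ge2$. A static subsidy of 1 to the hub is feasible.

Suppose revision is synchronous and only the hub is paid. The path players first decide in distinct rounds, in the order $1,\dots,m$. Player $k$ needs the hub in the preceding round, when its price is at least $1-(k-1)/m$. The total cost is at least $(m+1)/2$.

Alternatively, pay player $k$ the amount $1/m$ in rounds $k$ and $k+1$, and never pay the hub. This reaches the target at total cost 2.

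To prove Theorem 1, we express both costs combinatorially. For an ordering $v_1,\dots,v_n$ of the players, put $Q_k=\{v_1,\dots,v_k\}$. The *cost of the ordering* is

$$\sum_{k=1}^n d_{v_k}(Q_{k-1})^+ .$$

A *plan* is a sequence $\emptyset=A_0,A_1,\dots,A_T=N$ with $A_t\,\triangle\,A_{t-1}\subseteq U_t$. Its cost is

$$\sum_{t=1}^T\ \sum_{i\in U_t\cap A_t}d_i(A_{t-1})^+ .\tag{3}$$

**Lemma 1.** *$P$ is the minimum cost of an ordering, and $D$ is the infimum of the costs of plans.*

*Proof.* The first statement is known; see [9, Proposition 3.1]. Given a feasible $p$, order the players by first decision time. Then $p_{v_k}\ge d_{v_k}(Q_{k-1})^+$. Conversely, if $p_{v_k}=d_{v_k}(Q_{k-1})^+$ for all $k$, induction shows that $Q_k$ is decided after $k$ rounds.

The decided sets of a direct policy form a plan with the same cost. Conversely, given a plan, force in round $t$ those $i\in U_t\cap A_t$ with $d_i(A_{t-1})\ge0$. By induction, the actual decided set contains $A_t$. The actual prices are therefore at most those in (3). ∎

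**Remark 1.** By (2), $\rho_i^{x_i}\le d_i(A)$ even when $B\ne\emptyset$. The policy obtained from a plan therefore reaches $x$ from every initial state, with the same cost bound. It also works for ordinary best-response dynamics with arbitrary tie-breaking.

## V. From static to dynamic policies

We use the classical energy of a symmetric threshold network (cf. [15]):

$$F(A)=\sum_{i\in A}\theta_i-\frac12\sum_{i\in A}w(i,A).$$

For $X$ disjoint from $A$, symmetry gives

$$F(A\cup X)-F(A)=\frac12\sum_{i\in X}\big[d_i(A)+d_i(A\cup X)\big].\tag{4}$$

In particular, adding a single player $i$ changes $F$ by $d_i(A)$.

A set $K$ is *stable* if $d_i(K)\le0$ for all $i\in K$. Such a set costs nothing to maintain. Unions of stable sets are stable, so every $A$ has a largest stable subset $\kappa(A)$, its *core*. Define the *excess* of $A$ by

$$e(A)=F(A)-F(\kappa(A)).$$

A member of $A$ with positive deficit lies outside the core. Deleting her lowers $F$ and leaves the core unchanged. Repeated deletion ends at $\kappa(A)$, so $e(A)\ge0$.

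Our policy follows the cores of the sets $Q_k$ rather than the sets themselves. The first lemma below shows that the energy barriers between consecutive cores sum to at most the static cost. The second shows how to cross a barrier at a cost of at most twice its height.

### A. The barriers between cores

Fix an ordering of cost $C$. Put $K_k=\kappa(Q_k)$ and $Y_k=K_k\setminus\{v_k\}$. Then $\emptyset=K_0\subseteq\dots\subseteq K_n=N$.

**Lemma 2.** *We have $\kappa(Y_k)=K_{k-1}$ for every $k$. Moreover, for every $m\le n$,*

$$e(Q_m)+\sum_{k=1}^m e(Y_k)\le C.\tag{5}$$

*Proof.* The inclusions $K_{k-1}\subseteq Y_k\subseteq Q_{k-1}$ give $\kappa(Y_k)=K_{k-1}$. Write $v=v_k$. We claim that

$$e(Q_k)-e(Q_{k-1})+e(Y_k)\le d_v(Q_{k-1})^+ .\tag{6}$$

If $v\notin K_k$, then $K_k\subseteq Q_{k-1}$, so $Y_k=K_k=K_{k-1}$. The left side of (6) equals $d_v(Q_{k-1})$.

If $v\in K_k$, then

$$F(K_k)-F(K_{k-1})=e(Y_k)+d_v(Y_k).$$

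The left side of (6) now equals $d_v(Q_{k-1})-d_v(Y_k)$. This is nonpositive because $Y_k\subseteq Q_{k-1}$.

Summing (6) over $k\le m$ proves (5). ∎

### B. Crossing a barrier

We build an unstable set by playing its decay backwards. Reversing a relaxation path is a familiar way to climb a potential in large deviation theory [16]. Here the decay must be run on the reversed schedule, and we must account for neighbors who revise together.

**Lemma 3.** *Let $K'$ be stable, $v\in K'$, $Y=K'\setminus\{v\}$ and $K=\kappa(Y)$. For every fair schedule and every time $s\ge0$, there are sets*

$$K=A_s\subseteq A_{s+1}\subseteq\dots\subseteq A_T=K',\qquad A_t\setminus A_{t-1}\subseteq U_t,$$

*with the following properties.*

1. *The cost (3) of rounds $s+1,\dots,T$ is at most $2e(Y)$. It is at most $e(Y)$ if the schedule is independent.*
2. *If player $i$ enters in round $t$ and next revises in round $t'\le T$, then $d_i(A_{t'})\le0$.*
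3. *If the schedule is synchronous, then $T-s=|K'\setminus K|$.*

*Proof.* Let $m=|Y\setminus K|$. Choose $T>s$ such that $v\in U_T$ and the rounds $s+1,\dots,T-1$ contain $m$ disjoint intervals, in each of which every player revises. For the synchronous schedule take $T=s+m+1$, which gives property 3.

Set $A_T=K'$ and $A_{T-1}=Y$. For $t=T-1,\dots,s+1$, define

$$X_t=\{i\in A_t\cap U_t:\ d_i(A_t)>0\},\qquad A_{t-1}=A_t\setminus X_t .$$

Each of $A_s,\dots,A_{T-1}$ has core $K$. As long as the current set differs from $K$, it has a member with positive deficit. Each of the $m$ intervals therefore deletes at least one player until $K$ is reached. Hence $A_s=K$.

Now read the sequence forwards. Members of $K$ cost nothing. Player $v$ also costs nothing, because $d_v(Y)=d_v(K')\le0$. Every other member $i$ of $K'$ lies in exactly one $X_t$. She enters in round $t$, at cost $d_i(A_{t-1})$.

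Suppose her next revision is in round $t'\le T$. Since $A_{t'-1}\supseteq A_t$, that revision costs

$$d_i(A_{t'-1})^+\le d_i(A_t).$$

Moreover, $d_i(A_{t'})\le0$. For $t'<T$ this holds because $i\in A_{t'}\cap U_{t'}$ and $i\notin X_{t'}$. For $t'=T$ it holds because $K'$ is stable. This proves property 2 and shows that all her later revisions are free. By (4), the total cost is at most

$$\sum_{t=s+1}^{T-1}\sum_{i\in X_t}\big[d_i(A_{t-1})+d_i(A_t)\big]=2\big(F(Y)-F(K)\big)=2e(Y).$$

If the schedule is independent, then $d_i(A_{t-1})=d_i(A_t)$ whenever $i\in U_t$. The second payments therefore vanish, and by (4) the entry payments sum to $e(Y)$. ∎

**Proposition 1.** *Given a threshold system, a fair schedule and an ordering of cost $C$, there is an increasing plan of cost at most $2C$, or at most $C$ if the schedule is independent. A player contributes to its cost only when she enters and at her next revision.*

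*For the synchronous schedule, the plan has $n$ rounds and is computable in polynomial time. With $A_t=N$ for $t\ge n$, a player $i$ entering in round $t$ satisfies $d_i(A_{t+1})\le0$.*

*Proof.* Whenever $K_k\ne K_{k-1}$, we have $v_k\in K_k$. Apply Lemma 3 with $K'=K_k$ and $v=v_k$ for each such $k$, and concatenate the resulting sequences. Lemma 2 bounds the total cost. Members of a completed core cost nothing afterwards. In the synchronous case, the lengths $|K_k\setminus K_{k-1}|$ sum to $n$, and all the sets are computed by deleting players with positive deficit. ∎

### C. Proof of Theorem 1

The upper bounds in (a) and (b) follow from Proposition 1 and Lemma 1.

For the lower bound, take any plan and order the players by first entry time, breaking ties arbitrarily. If $v_k$ first enters in round $t$, then $A_{t-1}\subseteq Q_{k-1}$. That entry costs at least $d_{v_k}(Q_{k-1})^+$. Thus every plan costs at least $P$, which proves (a) and (b).

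For (c), let the double cover revise according to $\widehat U_t=N\times\{t\bmod2\}$. This schedule is fair and independent. (The double cover is also used for timed target sets in [12].) Given a synchronous plan, put $A_{-1}=\emptyset$ and

$$\widehat A_t=\big(A_t\times\{t\bmod2\}\big)\cup\big(A_{t-1}\times\{(t-1)\bmod2\}\big).$$

After one additional free round, this is a plan for the double cover with the same cost. Conversely, reading off the revised layer in each round turns a plan for the double cover into a synchronous plan with the same cost. Part (b), applied to the double cover, identifies $D$ with its static cost.

In an anti-coordination game $w$ is bipartite, so the double cover consists of two disjoint copies of $(w,\theta)$. Its static cost is $2P$. Proposition 1 attains this value in $n$ rounds. ∎

Computing $P$ is NP-hard in general [7], [8]. For synchronous anti-coordination games, the proof gives polynomial-time conversions between static subsidies and direct dynamic policies, and both conversions preserve approximation ratios. Any algorithm or heuristic for the static problem therefore carries over with the same guarantee.

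## VI. The role of the assumptions

### A. Forcing other actions

A controller might first drive some players away from the target in order to influence their neighbors. Let $D^{\rm all}$ be the infimum in Definition 2 when any action may be forced.

**Theorem 2.** *Consider a reciprocal game and a pure Nash equilibrium $x$. If the schedule is synchronous, or is fair and revises one player at a time, then*

$$D/2\le D^{\rm all}\le D.$$

*In particular, $P\le D^{\rm all}\le2P$ in synchronous anti-coordination games, and neither constant can be improved.*

The proof is in Appendix A. It extends the energy $F$ to states in which some players have decided against the target.

### B. Random revisions

Suppose that in each round one player is drawn uniformly and independently. The controller sees the past and the current draw, but not future draws. Let $D^{\rm rand}$ be the infimum of the expected cost over direct, possibly randomized, policies that reach $x$ almost surely.

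**Theorem 3.** *Consider a reciprocal game and a pure Nash equilibrium at which every player has at most $\Delta\ge1$ supporting links. Then*

$$P\le D^{\rm rand}\le8\ln(4\Delta+4)\,P.$$

*For every $\Delta\ge1$, there is an anti-coordination game on a star with $\Delta$ leaves, and a target, for which $P>0$ and*

$$D^{\rm rand}\ge\Big(1+\frac12+\dots+\frac1\Delta\Big)P.$$

The proof is in Appendix B. The policy runs the synchronous plan slowly enough that delays do not accumulate.

### C. Reciprocity

**Example 3.** Let $n$ be even, and consider a directed cycle $0\to1\to\dots\to n-1\to0$. Add an arc $0\to k$ for each odd $k\ge3$. An arc $j\to i$ means $w_{ij}=n$. Put $\theta_0=1$, and let every other threshold equal the player's total incoming weight. All arcs join players of opposite parity, so this describes an anti-coordination game with an asymmetric matrix. Its static cost is $P=1$.

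A synchronous plan of cost less than $n$ pays only player 0. The players $1,\dots,n-1$ then first enter at increasing times $t_1<\dots<t_{n-1}$. For each odd $k$, player 0 must be decided in round $t_k-1$, at price 1. Hence $D\ge nP/2$.

## VII. Counting forced moves

We now count forced moves instead of payments, as in [1]. In this section, revision is synchronous, $g$ is the adjacency matrix of a simple graph, and $b_i=1/c_i$ with $c_i>0$.

Let $x$ be a strict Nash equilibrium. Player $i$ decides on $x_i$ without control once she has

$$r_i=\max\{0,\lfloor\theta_i\rfloor+1\}$$

supporting neighbors at their target actions. Strictness gives $r_i\le w(i,N)$, so $(w,r)$ is a threshold system. In particular, $r_i$ is at most the degree of $i$. If $x_i=0$, then $\theta_i=1/c_i$, and $r_i=\lfloor1/c_i\rfloor+1$ does not depend on the degree.

**Theorem 4.** *In this setting, suppose that permanently holding a set $S$ at its target actions makes learning converge to the strict equilibrium $x$. Put $R=\sum_{i\in S}r_i$.*

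*(a) A policy with at most $2R$ forced moves reaches $x$ by round $n$. It forces no player more than twice and can be computed from $S$ in polynomial time.*

*(b) A policy that forces only members of $S$ reaches $x$ with control applied in at most $R(R+1)$ rounds. These rounds depend only on $n$ and $R$.*

*Proof.* List $S$ first, followed by the other players in order of decision time. In the system $(w,r)$, this ordering costs at most $R$, and $d_{v_k}(Q_{k-1})\le0$ whenever $v_k\notin S$. All deficits and cores below refer to this system.

(a) Apply Proposition 1, and force a player only when the plan charges her a positive deficit. The other players of the plan decide without control. Deficits are integers, so each forced move contributes at least 1 to a total of at most $2R$.

(b) Deleting a player with positive deficit lowers $F$ by at least 1, so $e(A)\ge|A\setminus\kappa(A)|$. Call $k$ *hard* if $Y_k\ne K_{k-1}$. By (5), there are at most $R$ hard indices, and $|Q_k\setminus K_{k-1}|\le R+1$ for every $k$.

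Once decided, a stable set remains decided. Suppose $K_{k-1}$ is decided. If $k$ is not hard, then $K_k$ is decided one round later without control.

If $k$ is hard, force $S$ for $R+1$ consecutive rounds. After $j$ of these rounds, the first $j$ members of $Q_k\setminus K_{k-1}$ in the ordering are decided. Indeed, each of them either is forced or had all her predecessors decided in the previous round. At the end, $Q_k$ is decided, and hence so is $K_k$.

It therefore suffices to wait $n$ rounds and then repeat the following block $R$ times: force $S$ for $R+1$ rounds, and wait $n$ rounds. ∎

A feasible static policy in [1] may end at a profile that is not a strict equilibrium. Let $S'\subseteq S$ consist of the players who are not strictly best responding there. Hold $S'$ from round 0, as that model allows, and apply the proof of (a) to the game among the remaining players. Fixing $S'$ can only lower their thresholds. The dynamic objective $J_d$ of [1] adds the average number of forced players in rounds $1,\dots,n$ to its long-run average. We obtain

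$$J_d\le2|S'|+\frac2n\sum_{i\in S\setminus S'}r_i,$$

in place of the bound $J_d\le2|S|$ of [1].

Two forced moves per controlled player suffice for the equilibrium targets on the benchmark networks of [1]. The next result, proved in Appendix C, shows that this fails in general and that Theorem 4(a) is sharp.

**Proposition 2.** *Let $r\ge2$, $1/2<c_0<1$ and $1/r<c_1<1/(r-1)$. There is a bipartite game as in Example 1 with the following properties. Holding one player $h$, with $r_h=r$, at action 0 leads to a strict equilibrium with maximum anti-coordination. Every policy that eventually maintains maximum anti-coordination uses at least $2r$ forced moves, whichever actions it forces.*

**Remark 2.** The proof of Theorem 4(a) applies to any simple graph with integer thresholds $0\le r_i\le\deg(i)$. Let $\mathrm{TS}$ be the minimum size of a target set for irreversible dynamics, and let $\mathrm{TTS}$ be the minimum size of a timed target set for reversible dynamics [12]. Then

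$$\mathrm{TS}\le\mathrm{TTS}\le2\big(\max_ir_i\big)\,\mathrm{TS}.$$

The first inequality holds because the vertices that are ever forced form an irreversible target set. For bounded thresholds, the two parameters therefore have the same order on every graph.

## VIII. Conclusion

In reciprocal linear network games with a known fair schedule, two rounds of the static budget pay for the entire transition to a pure equilibrium. For direct control of synchronous anti-coordination games, this amount is also necessary. The static solution identifies a chain of self-sustaining groups, and reversed decay determines whom to pay, and when, in order to move along it. It remains open whether a similar identity holds for nonlinear payoffs with interior equilibria.

## Appendix

### A. Proof of Theorem 2

The inequality $D^{\rm all}\le D$ is immediate. For the other inequality, first suppose that one player revises at a time. Put $\bar\theta_i=m_i+\bar w(i,N)$ and

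$$\Psi(A,B)=F(A)+\sum_{i\in B}\Big(\bar\theta_i-\frac12w(i,B)-\bar w(i,A)\Big).$$

Consider a revision of player $i$, and abbreviate $\rho=\rho_i^{x_i}$ and $\bar\rho=\rho_i^{1-x_i}$. By (2) and symmetry, placing an undecided $i$ in $A$ adds $\rho$ to $\Psi$, and placing her in $B$ adds $\bar\rho$. Recall that $\rho+\bar\rho\ge0$. If her state changes, there are three cases.

- She becomes undecided. Then $\rho,\bar\rho\ge0$, so $\Psi$ does not increase.
- She enters $B$. The payment is $\bar\rho^+$. The change in $\Psi$ is $\bar\rho$ or $\bar\rho-\rho$, which is at most $2\bar\rho^+$.
- She enters $A$. The payment is $\rho^+$. The change in $\Psi$ is $\rho$ or $\rho-\bar\rho$, which is at most $\max\{\rho,2\rho\}=2\rho^+-\rho^-$.

The energy starts at $0$ and ends at $F(N)$. A policy of total cost $C$ therefore satisfies

$$F(N)+\sum_{\text{entries into }A}\rho^-\le2C.\tag{7}$$

Order the players by their *last* entry into $A$, and put $y_k=d_{v_k}(Q_{k-1})$. At the last entry of $v_k$, the set $A$ contains $Q_{k-1}$. By (2), $\rho\le y_k$ at that entry, so $\rho^-\ge y_k^-$. Since $F(N)=\sum_ky_k$, inequality (7) gives

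$$P\le\sum_ky_k^+=F(N)+\sum_ky_k^-\le2C.$$

As $D=P$ for this schedule, the claim follows.

For the synchronous schedule, form the game on $N\times\{0,1\}$ with interaction $g_{ij}$ between $(i,s)$ and $(j,1-s)$, and with $b$ and $x$ copied to both layers. Its threshold system is the double cover. As in Section V-C, a synchronous trajectory gives a trajectory of this game with the same cost, in which the layers revise alternately. There are no links within a layer, so its revisions can be performed one at a time without changing any outcome or price. The preceding argument and Theorem 1(c) give $D\le2C$.

It remains to show that the constants are sharp. If $\bar w=0$, then $\rho_i^{x_i}=d_i(A)$ regardless of $B$. The sets $A$ of any policy then form a plan of no greater cost. Thus $D^{\rm all}=2P$ in every synchronous anti-coordination game whose links are all supporting.

For the lower constant, take a path on four players with unit weights. Let $b=(\eta,1-\eta,1-\eta,\eta)$ and $x=(1,0,0,1)$, where $0<\eta<1/2$. The supporting links are $\{1,2\}$ and $\{3,4\}$, and every threshold is $1-\eta$. Hence $P=2-2\eta$.

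Force player 1 to action 0 in rounds 1 and 2, and force player 2 to action 1 in rounds 2 and 3. Each move costs $\eta$, and the state after round 4 is $(0,1,0,1)$. Then force player 1 to action 1 in rounds 5 and 6, at price $1-\eta$ each time. The state after round 6 is $x$. The total cost is $2+2\eta$, whose ratio to $P$ tends to 1 as $\eta\to0$. ∎

### B. Proof of Theorem 3

The bound $P\le D^{\rm rand}$ holds along each sample path, by the first-entry argument of Section V-C.

*Upper bound.* Here neighbors are players joined by a supporting link. Take the synchronous plan of Proposition 1 for an optimal ordering. Let $\ell_i$ be the entry round of player $i$, and put $q_i=d_i(A_{\ell_i-1})^+$. Then

$$\sum_iq_i\le2P,\qquad d_i(A_{\ell_i+1})\le0.$$

Realize the revisions by independent Poisson clocks of rate 1. The controller can do this by sampling the waiting times herself. Put $\tau=2\ln(4\Delta)$. In increasing order of $\ell_i$, define

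$$\sigma_i=\max\big(\{\ell_i\tau\}\cup\{T_j:\ j\text{ a neighbor of }i,\ \ell_j<\ell_i\}\big),$$

and let $T_i$ be the first revision of $i$ after $\sigma_i$. Force $i$ at every revision from $T_i$ on. Each payment to her is at most $q_i$. Her price is zero after the stopping time

$$M_i=\max\big(\{T_i\}\cup\{T_j:\ j\text{ a neighbor of }i,\ \ell_j\le\ell_i+1\}\big).$$

Let $Z_i=T_i-\ell_i\tau$. We claim that $\mathbb E\exp(Z_i/2)\le4$. By the strong Markov property, $T_i-\sigma_i$ is exponential with mean 1 and independent of $\sigma_i$. Also, $T_j-\ell_i\tau\le Z_j-\tau$ whenever $\ell_j<\ell_i$. Induction on $\ell_i$ gives

$$\mathbb E\exp(Z_i/2)\le2\big(1+4\Delta\exp(-\tau/2)\big)=4.$$

In particular, the policy reaches $x$ almost surely.

The difference $M_i-\ell_i\tau$ is at most $\tau$ plus the maximum of at most $\Delta+1$ of the variables $Z_j$. Jensen's inequality gives

$$\mathbb E[M_i-\ell_i\tau]\le\tau+2\ln\big(4(\Delta+1)\big)\le4\ln(4\Delta+4).$$

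By optional stopping for the compensated Poisson process, the left side is the expected number of revisions of $i$ in $(\ell_i\tau,M_i]$. Multiplying by $q_i$ and summing over $i$ proves the upper bound.

*Lower bound.* For $0\le k\le\Delta$, put

$$V(k)=\sum_{j=k}^{\Delta-1}\frac{\Delta}{\Delta-j}.$$

Then $V(\Delta)=0$ and $V(0)=\Delta(1+\frac12+\dots+\frac1\Delta)$. Take a star with edge weight $M=2V(0)$, leaf thresholds 1, and center threshold $(\Delta-\frac12)M$. An ordering with the center last costs $\Delta$, and any other ordering costs at least $M/2\ge\Delta$. Hence $P=\Delta$.

Fix a direct policy. Before the center first decides, let $k$ be the number of decided leaves, and let $W$ be the cost so far plus $V(k)$. When the center first decides, drop the term $V(k)$ and stop the process. The possible increments are as follows.

- If one of the $k$ decided leaves revises, she is paid 1 or becomes undecided. In either case, $W$ increases by at least 1.
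- If one of the $\Delta-k$ undecided leaves revises, the increment is at least $1-\Delta/(\Delta-k)=-k/(\Delta-k)$.
- If the center revises, the increment is nonnegative, since forcing her when $k<\Delta$ costs at least $M/2=V(0)$.

All players are equally likely to revise, so $W$ is a submartingale. The process stops almost surely, and $V$ is bounded. Monotone and bounded convergence show that the expected cost is at least $V(0)$. ∎

### C. Proof of Proposition 2

A player with constant $c_0$ (type 0) decides on action 1 exactly when at most one of her neighbors is not decided on 0. A player with constant $c_1$ (type 1) decides on action 0 exactly when at least $r$ of her neighbors are decided on 1.

The type-1 players are a hub $h$, players $\alpha_k$ for $1\le k\le r$, and players $\beta_{kl}$ for $1\le k<l\le r$. The type-0 players are:

- a *gate* $\gamma_l$ for each $1\le l\le r$, adjacent to $h$, to $\alpha_l$, and to every $\beta_{kl}$ with $k<l$;
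- two *relays* for each pair $k<l$, both adjacent to $\alpha_k$ and $\beta_{kl}$;
- $r-1$ leaves attached to each $\alpha_k$, and $r-2$ leaves attached to each $\beta_{kl}$.

Let $x$ assign action 1 to type 0 and action 0 to type 1. This is a strict equilibrium with maximum anti-coordination, and $r_h=r$.

*Static control.* Hold $h$ at 0. The leaves decide on 1. Then, successively for $k=1,\dots,r$, the gate $\gamma_k$ decides on 1, player $\alpha_k$ decides on 0, her relays decide on 1, and the players $\beta_{kl}$ decide on 0. Learning reaches $x$.

*Every successful policy ends at $x$.* We may assume that the policy has finitely many forced moves. Eventually there is no control and maximum anti-coordination holds. A player at 1 then has all her neighbors at 0, and stays at 1. The set of players at 1 is thus nondecreasing, so the state becomes constant.

In that state, the leaves play 1, so every $\alpha_k$ plays 0. Hence the relays play 1, and every $\beta_{kl}$ plays 0. Hence the gates play 1, and $h$ plays 0. The state is $x$.

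*Counting forced moves.* Divide the pairs (player, round) into two classes by the parity of type plus round. An unforced revision depends only on pairs in its own class. We show that each class contains at least $r$ forced moves. The argument also allows forced moves in round 0.

Fix a class. Let block $k$ consist of $\gamma_k$, $\alpha_k$, the players $\beta_{kl}$ with $l>k$, and the relays adjacent to $\alpha_k$. Let $t_k$ be the first round in which a member of this block takes her target action within the class. This round exists because the state is eventually $x$. If some such move in round $t_k$ is forced, assign it to block $k$.

Otherwise $t_k\ge1$, and a member of the block decides using only neighbors outside it. This member is not a relay, since a relay has no outside neighbor. It is not $\alpha_k$ or $\beta_{kl}$, since each has only $r-1$ outside neighbors. It must be $\gamma_k$.

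Player $\alpha_k$ is not at 0 in round $t_k-1$. Thus $h$ and all $\beta_{jk}$ with $j<k$ are at 0 in that round. In particular,

$$t_j<t_k\quad\text{for all }j<k.\tag{8}$$

The hub's move in round $t_k-1$ is forced. An unforced decision would require all $r$ gates, including $\gamma_k$, to be at 1 in round $t_k-2$, contrary to the definition of $t_k$. Assign this forced move of the hub to block $k$.

The blocks are disjoint and do not contain $h$. By (8), the hub moves assigned to different blocks occur in different rounds. Each class therefore contains $r$ distinct forced moves, for a total of at least $2r$. ∎
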